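\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Inv}{Inv}

\begin{document}

\title[Solution sets of Riccati inequalities]{Homotopy types of solution sets of matrix Riccati inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of complex Hermitian solutions of a strict Riccati inequality. When the solutions at infinity are adjoined, a nonempty solution set has the homotopy type of a manifold of staircase unitary matrices, whose shape is read off the Hamiltonian matrix. We also determine the homotopy type of the solution set itself in two cases. For a controllable linear-quadratic problem with nonnegative frequency function, it is that of the variety of invariant subspaces of a nilpotent matrix whose block sizes are the controllability indices. For a solvable inequality with one positive square in the input weight and at least one frequency band, it is that of a torus. For general indefinite weights, the double suspension of any finite complex occurs as a wedge summand of a component.
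\end{abstract}

\maketitle

\section{Introduction and Problem statement}

Let $A,B,G,\Gamma$ be complex matrices of sizes $n\times n$, $n\times m$, $n\times n$, $m\times m$, with $G$ and $\Gamma$ Hermitian and $\Gamma$ nonsingular. Put $Q=B\Gamma^{-1}B^*$, and let $\cS$ be the set of complex Hermitian matrices $H$ satisfying
\begin{equation}\label{ric}
HA+A^*H+G-HQH<0 .
\end{equation}
We ask for the homotopy type of $\cS$.

In absolute stability one has $\Gamma<0$. Then \eqref{ric} is equivalent to a linear matrix inequality, $\cS$ is convex, and the only topological question is whether it is empty. The Kalman--Yakubovich lemma (see \cite{Boyd}) decides this by means of the frequency function
$$
\pi(i\omega)=\Gamma+B^*(A^*+i\omega I)^{-1}G(A-i\omega I)^{-1}B .
$$

In linear-quadratic control $\Gamma>0$, and in $H_\infty$ control $\Gamma$ is indefinite. Then $\cS$ need not be convex. Kissi \cite{Kissi} gave a solvability test for arbitrary $\Gamma$: moving up the imaginary axis, count the eigenvalues of the Hamiltonian matrix with their Krein signs, and check that the count never becomes negative. The test uses only the sign of the count. Our starting point is the question of what its values mean.

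We write the count as a function $h(\omega)$, and call the components of $\{\omega:h(\omega)\ge j\}$, $j\ge1$, the bands of level $j$. Let $\hS$ be the set $\cS$ together with the solutions at infinity. Precise definitions are in Section 2. The results are as follows.

\begin{itemize}
\item[(a)] For every solvable inequality, $\hS$ is homotopy equivalent to an explicit tower of sphere bundles, with one sphere $S^{2j-1}$ for each band of level $j$ (Theorem \ref{general}). Nothing is assumed about controllability or Jordan structure.
\item[(b)] If the inequality is solvable, $\Gamma$ has exactly one positive eigenvalue, and there are $r\ge1$ bands, then $\cS$ is homotopy equivalent to a torus of dimension $r-1$ (Theorem \ref{torus}).
\item[(c)] If $\Gamma>0$, $(A,B)$ is controllable and $\pi(i\omega)\ge0$, then $\cS$ is homotopy equivalent to the variety of invariant subspaces of a nilpotent matrix whose block sizes are the controllability indices (Theorem \ref{lq}).
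\item[(d)] For every nonempty finite complex $Y$ there is an inequality with indefinite $\Gamma$ for which a component of $\cS$ is homotopy equivalent to $S^2\vee\Sigma^2Y$, where $\Sigma^2$ is the double suspension (Theorem \ref{universal}).
\end{itemize}

For the Riccati \emph{equation} with $\Gamma>0$, the solutions were classified by Willems \cite{Willems}, and their topology was studied by Shayman \cite{Shayman}. The answer there involves the invariant subspaces of the closed loop matrix, which generically form a finite set. The matrix in (c) is a different one. Solution sets of inequalities with a semidefinite quadratic term are studied by Scherer \cite{Scherer}, and their extremal points by Mehrmann and Xu \cite{MX}. The set of stabilizing state feedbacks is known to be contractible (see \cite{Bu}); this corresponds to the two extreme pieces in (c). Topological obstructions to convex reformulation of control problems are the subject of \cite{LMI}. We know of no earlier determination of the homotopy types in (a)--(d).

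Some ideas are borrowed. Reading homology from the index function of a family of quadratic forms is due to Agrachev, for inequalities on a vector (see \cite{AL}). The form of (c) was suggested by the lattice models of loop spaces \cite{Mitchell}. The proof of (b) uses Arnold's description of the Maslov cycle \cite{Arnold}. No theorem of \cite{Kissi} is used in the proofs.

\section{Hamiltonian matrices}

Put
$$
R=\begin{pmatrix}A&-Q\\-G&-A^*\end{pmatrix},\qquad
J=\begin{pmatrix}0&-I\\I&0\end{pmatrix},\qquad
K=JR=\begin{pmatrix}G&A^*\\A&-Q\end{pmatrix}.
$$
A subspace $L\subset\C^{2n}$ is Lagrangian if $\dim L=n$ and the form $z^*Jz$ vanishes on it. Let $\mathcal L$ be the set of these subspaces. In coordinates in which $iJ=\diag(I,-I)$ they are the graphs $\{(\Theta v,v)\}$ of unitary matrices $\Theta$.

The Lagrangian subspaces transversal to $L_\infty=0\oplus\C^n$ are the ranges of $\col(I,H)$ with $H=H^*$. On such a subspace the form $K$ is the left side of \eqref{ric}. Hence $\cS$ is an open dense subset of the \emph{extended solution set}
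$$
\hS=\{L\in\mathcal L:\ K \text{ is negative definite on } L\}.
$$

Let $n_-$ denote the number of negative eigenvalues of a Hermitian matrix.

\begin{definition}
The height function is $h(\omega)=n_-(K-i\omega J)-n$, $\omega\in\R$. For $j\ge1$, a band of level $j$ is a connected component of the open set $\{h\ge j\}$. We write $b_j$ for the number of bands of level $j$, and $r=\sum_jb_j$.
\end{definition}

The function $h$ vanishes for large $|\omega|$, and it can jump only where $i\omega$ is an eigenvalue of $R$. So the bands are bounded and finite in number. If $i\omega$ is not an eigenvalue of $A$, then
\begin{equation}\label{hpi}
h(\omega)=n_-(\pi(i\omega))-n_-(\Gamma).
\end{equation}
To see this, take the Schur complements of $\Gamma$ and of the leading $2n\times2n$ block in
$$
\begin{pmatrix}G&A^*+i\omega I&0\\A-i\omega I&0&B\\0&B^*&\Gamma\end{pmatrix}.
$$

If $L\in\hS$, then $K-i\omega J$ is negative definite on $L$ for every $\omega$. Thus $h\ge0$ is necessary for solvability. Assume $h\ge0$ for the rest of this section.

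List the left endpoints of all bands as $\alpha_1\le\dots\le\alpha_r$ and the right endpoints as $\beta_1\le\dots\le\beta_r$. Since $h(\omega)$ is the number of bands containing $\omega$,
\begin{equation}\label{count}
h(\omega)=\#\{k:\alpha_k<\omega\}-\#\{l:\beta_l\le\omega\}.
\end{equation}
Conversely, \eqref{count} determines both lists: a number $\omega$ occurs $h(\omega+0)-h(\omega)$ times in the first and $h(\omega-0)-h(\omega)$ times in the second.

\begin{definition}
The staircase manifold is
$$
\cU=\{U\in U(r):\ u_{kl}=0\text{ whenever }\alpha_k\ge\beta_l\}.
$$
For $r=0$ it is a point.
\end{definition}

Let $d_l=\#\{k:\alpha_k<\beta_l\}$. This sequence is nondecreasing. Column $l$ of $U\in\cU$ is a unit vector of $\C^{d_l}$ orthogonal to the preceding $l-1$ columns, which also lie in $\C^{d_l}$. Choosing the columns in turn presents $\cU$ as a tower of unit sphere bundles of complex vector bundles of ranks $d_l-l+1$. As $l$ runs through the indices with $\beta_l=\omega$, these ranks are, by \eqref{count},
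$$
h(\omega-0),\quad h(\omega-0)-1,\quad\dots,\quad h(\omega)+1 .
$$
These are the levels of the bands ending at $\omega$. In particular the ranks are positive, and $\cU$ is a nonempty closed manifold.

Each vector bundle in the tower is the complement of a trivial subbundle of a trivial bundle. Its Chern classes, including the Euler class, therefore vanish. By the Gysin sequence and the Leray--Hirsch theorem, the cohomology of each stage is a free module over that of the preceding stage, on $1$ and a class of odd degree. There is no torsion, so odd classes have square zero. We have proved the following.

\begin{lemma}\label{cohom}
If $h\ge0$, then $\cU$ is a tower of sphere bundles with $b_j$ fibres $S^{2j-1}$. The ring $H^*(\cU;\mathbb Z)$ is an exterior algebra with $b_j$ generators of degree $2j-1$.
\end{lemma}

\section{Special Deformations}

We write $\simeq$ for homotopy equivalence. Three standard tools will be used repeatedly.

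\begin{lemma}\label{convex}
Let $O$ be an open subset of a vector bundle over a metrizable space. If the fibres of $O$ are convex, then the projection of $O$ onto its image is a homotopy equivalence.
\end{lemma}

\begin{proof}
A partition of unity joins local sections into a global one. Contract each fibre linearly to it.
\end{proof}

\begin{lemma}\label{slide}
Let $X$ be a manifold and $O\subset[t_0,t_1]\times X$. Let $\xi_\pm$ be smooth vector fields tangent to $X$, depending on $t$. Suppose that the forward trajectories of $\partial_t+\xi_+$ and $-\partial_t+\xi_-$ starting in $O$ exist and stay in $O$ as long as $t\in[t_0,t_1]$. Then every slice $O\cap(\{t\}\times X)$ is a deformation retract of $O$.
\end{lemma}

\begin{proof}
Move a point $(t',x)$ for time $|t-t'|$ along the field that leads to the slice.
\end{proof}

\begin{lemma}\label{semi}
Let $f$ be a continuous real semialgebraic function on a semialgebraic set.

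{\rm(a)} For all small $\varepsilon>0$, the inclusion $\{f<-\varepsilon\}\subset\{f<0\}$ is a homotopy equivalence.

{\rm(b)} If $f$ is nonnegative and proper, then $\{f=0\}$ is a deformation retract of $\{f\le\delta\}$ for all small $\delta>0$.
\end{lemma}

Both assertions are consequences of Hardt's triviality theorem and semialgebraic triangulation \cite[Chapter 9]{BCR}.

\section{Special case}

In this section $\Gamma>0$, the pair $(A,B)$ is controllable, and $\pi(i\omega)\ge0$ wherever it is defined. The last assumption holds if $G\ge0$. By \eqref{hpi}, it also holds if $R$ has no imaginary eigenvalues.

By controllability, the space of solutions $(x,u)$ of $i\omega x=Ax+Bu$ has dimension $m$ for every $\omega$, so it depends continuously on $\omega$. Hence, for all real $\omega$,
\begin{equation}\label{fdi}
i\omega x=Ax+Bu\quad\Longrightarrow\quad x^*Gx+u^*\Gamma u\ge0 .
\end{equation}

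Let $\kappa_1,\dots,\kappa_p$ be the nonzero controllability indices. They are determined by $\operatorname{rank}(B,AB,\dots,A^{l-1}B)=\sum_j\min(l,\kappa_j)$. Let $N$ be the nilpotent Jordan matrix with blocks of these sizes, and let $\Inv_k(N)$ be the projective variety of its $k$-dimensional invariant subspaces.

\subsection*{Step 1. From solutions to feedbacks}
Write $A_F=A+BF$. Let $\mathcal T$ be the set of pairs $(H,F)$ with
\begin{equation}\label{pair}
HA_F+A_F^*H+G+F^*\Gamma F<0 .
\end{equation}
The left side equals the left side of \eqref{ric} plus $(F-F_H)^*\Gamma(F-F_H)$, where $F_H=-\Gamma^{-1}B^*H$. So the projection $(H,F)\mapsto H$ has image $\cS$, convex fibres, and a section $H\mapsto(H,F_H)$.

The projection $(H,F)\mapsto F$ also has convex fibres. Its image is the set $\mathcal F$ of those $F$ for which $A_F$ has no imaginary eigenvalues. Indeed, if $A_Fx=i\omega x$ with $x\ne0$, then \eqref{pair} evaluated at $x$ contradicts \eqref{fdi} with $u=Fx$. Conversely, let $F\in\mathcal F$. Lyapunov's theorem on the stable and unstable subspaces gives $H_0$ with $H_0A_F+A_F^*H_0<0$, and a large multiple of $H_0$ satisfies \eqref{pair}.

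By Lemma \ref{convex}, the map $H\mapsto F_H$ is a homotopy equivalence $\cS\to\mathcal F$. Let $\mathcal F_k\subset\mathcal F$ be the open and closed part where $A_F$ has exactly $k$ eigenvalues in the left half-plane, and let $\cS_k$ be its preimage. Then $\cS_k\simeq\mathcal F_k$.

\subsection*{Step 2. Discarding the unstable part}
Let $\mathcal P$ be the set of pairs $(V,\phi)$, where $V\subset\C^n$ is a $k$-dimensional subspace, $\phi:V\to\C^m$ is linear, and $(A+B\phi)V\subset V$. Let $\mathcal P_-$ be the part where $(A+B\phi)|_V$ is Hurwitz.

For $(V,\phi)\in\mathcal P$, let $\Pi$ be the orthogonal projector onto $V^\perp$, and put $A_V=\Pi A|_{V^\perp}$ and $B_V=\Pi B$. The pair $(A_V,B_V)$ is controllable, since it is the quotient by $V$ of the controllable pair $(A+B\phi(I-\Pi),B)$.

To $F\in\mathcal F_k$ assign the stable subspace $V$ of $A_F$ and the restrictions $\phi=F|_V$ and $F'=F|_{V^\perp}$. This identifies $\mathcal F_k$ homeomorphically with the set of triples such that $(V,\phi)\in\mathcal P_-$ and $-(A_V+B_VF')$ is Hurwitz. Adjoin to a triple an operator $P>0$ on $V^\perp$ satisfying
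$$
(A_V+B_VF')P+P(A_V+B_VF')^*>0 .
$$
For a fixed triple, the admissible $P$ form a nonempty convex set. For fixed $(V,\phi)$, the conditions are linear in the usual variables $(P,F'P)$ of \cite{Boyd}, and they are solvable by pole placement. Two applications of Lemma \ref{convex} give $\mathcal F_k\simeq\mathcal P_-$.

\subsection*{Step 3. Scaling}
Feedback and changes of state and input coordinates replace $\mathcal F_k$ by a homeomorphic set. The pair $(A+I,B)$ has the same controllability indices as $(A,B)$. By Brunovsk\'y's theorem \cite{Brunovsky}, we may therefore assume that $A=N-I$ and that the nonzero columns of $B$ are the last basis vectors of the Jordan blocks. Then $\mathcal P_-$ is the part of $\mathcal P$ where the spectrum of $(N+B\phi)|_V$ lies in $\operatorname{Re}\lambda<1$.

For $0<t\le1$, let $\Delta_t$ act on a block of size $\kappa$ as $\diag(t^{1-\kappa},\dots,t^{-1},1)$. Then $\Delta_tB=B$, $t\Delta_tN\Delta_t^{-1}=N$ and $\|\Delta_t^{-1}\|\le1$. Thus
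$$
\theta_t(V,\phi)=(\Delta_tV,\ t\phi\Delta_t^{-1})
$$
maps $\mathcal P$ to itself and multiplies the spectrum of $(N+B\phi)|_V$ by $t$. So it preserves $\mathcal P_-$. It also multiplies $\|\phi\|$ by a factor at most $t$.

For small $\delta$, the set $\mathcal P_\delta=\{(V,\phi)\in\mathcal P:\|\phi\|\le\delta\}$ lies in $\mathcal P_-$, because $N$ is nilpotent. Letting $t$ decrease from $1$ to $\delta/\max(\delta,\|\phi\|)$ is a deformation retraction of $\mathcal P_-$ onto $\mathcal P_\delta$. By Lemma \ref{semi}(b), $\mathcal P_\delta$ retracts by deformation onto $\{\phi=0\}=\Inv_k(N)$.

\subsection*{Step 4. Betti numbers}
The variety $\Inv_k(N)$ has a paving by complex affine spaces \cite{Shimomura,Fresse}. So its homology is free and lies in even degrees, and the sum of its Betti numbers is its Euler characteristic.

The algebraic torus generated by the $\Delta_t$, $t\in\C\setminus\{0\}$, and by the scalars on the separate blocks acts on $\Inv_k(N)$. Its weights on the basis vectors are distinct. The fixed points are therefore the invariant coordinate subspaces, which are sums of initial segments of the blocks. Their number is the Euler characteristic. This completes the proof of our first result.

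\begin{theorem}\label{lq}
Let $\Gamma>0$, let $(A,B)$ be controllable, and let $\pi(i\omega)\ge0$ wherever it is defined. Then $\cS$ is the disjoint union of open sets $\cS_0,\dots,\cS_n$, where for $H\in\cS_k$ the matrix $A-QH$ has $k$ eigenvalues in the open left half-plane and $n-k$ in the open right half-plane. Moreover,
$$
\cS_k\simeq\Inv_k(N).
$$
The homology of $\cS_k$ is free and lies in even degrees, and
$$
\sum_{k=0}^n x^k\operatorname{rank}H_*(\cS_k;\mathbb Z)=\prod_{j=1}^p(1+x+\dots+x^{\kappa_j}).
$$
\end{theorem}

The polynomial on the right determines the $\kappa_j$. So, under these assumptions, the controllability indices and the homotopy types of the sets $\cS_k$ determine each other.

\section{General case}

We now assume only that $h\ge0$, and determine the homotopy type of $\hS$.

\subsection*{Step 1. Removing Jordan blocks}
Put $f(L)=\max\{z^*Kz:z\in L,\ \|z\|=1\}$. The extended solution set of $K+\varepsilon I$ is $\{f<-\varepsilon\}$. Apply Lemma \ref{semi}(a) on $\mathcal L$, and also on the set of subspaces transversal to $L_\infty$. For small $\varepsilon>0$, replacing $K$ by $K+\varepsilon I$ then changes the homotopy type of neither $\hS$ nor $\cS$.

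By Rellich's theorem, the eigenvalues of $K-i\omega J$ can be labelled as analytic functions $\mu_j(\omega)$ on $\R$. They satisfy $|\mu_j(\omega)|\ge|\omega|-\|K\|$, so they have finitely many critical values in $[-1,0]$. For small $\varepsilon$, all zeros of each $\mu_j+\varepsilon$ are therefore simple. Then the order of each real zero of $\det(K+\varepsilon I-i\omega J)$ equals the dimension of the kernel. In other words, the imaginary eigenvalues of the new Hamiltonian matrix are semisimple.

Next we compare the bands. Let $\lambda_1(\omega)\le\dots\le\lambda_{2n}(\omega)$ be the same eigenvalues in increasing order. We have $\lambda_n<0$ everywhere and $\lambda_n\to-\infty$ as $|\omega|\to\infty$. So the new height function is nonnegative for small $\varepsilon$.

A band $(\alpha,\beta)$ of level $j$ is a component of $\{\lambda_{n+j}<0\}$. Inside the band, near either endpoint, $\lambda_{n+j}$ agrees with one of the analytic branches and is strictly monotone. Hence, for small $\varepsilon$, the band contains exactly one new band $(\alpha',\beta')$ of level $j$, and $\alpha'\downarrow\alpha$, $\beta'\uparrow\beta$ strictly as $\varepsilon\downarrow0$. Thus $\alpha_k\ge\beta_l$ becomes $\alpha_k'>\beta_l'$, while $\alpha_k<\beta_l$ persists. The manifold $\cU$ is unchanged.

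We may therefore assume from now on that the imaginary eigenvalues of $R$ are semisimple and that $\alpha_k\ne\beta_l$ for all $k,l$.

\subsection*{Step 2. Removing the other eigenvalues}
The stable and unstable subspaces of $R$ are $J$-neutral, dual to each other, and $J$-orthogonal to the imaginary eigenspaces. The latter are mutually $J$-orthogonal. So there are coordinates $z=(w_1,w_2,x,y)$ in which
\begin{align*}
z^*iJz&=\|w_1\|^2-\|w_2\|^2+i(y^*x-x^*y),\\
z^*Kz&=w_1^*D_\alpha w_1-w_2^*D_\beta w_2+y^*\Lambda x+x^*\Lambda^*y .
\end{align*}
Here $\Lambda$ is Hurwitz, and $D_\alpha,D_\beta$ are real diagonal matrices of equal size. Counting the negative squares of $K-i\omega J$ gives \eqref{count} for their diagonal entries. Hence we can take $D_\alpha=\diag(\alpha_k)$ and $D_\beta=\diag(\beta_l)$. Thus $i\alpha_k$ and $i\beta_l$ are the eigenvalues of the two Krein types, and \eqref{count} is the count considered in \cite{Kissi}.

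Let $L\in\hS$, and write $w=(w_1,w_2)$. Since $K$ vanishes on $\{w=0,\ x=0\}$, this subspace meets $L$ trivially. Taking $J$-orthogonal complements shows that $L$ projects onto the $x$-space. So $L\cap\{x=0\}$ has dimension $r$ and projects injectively to the $w$-space. Its image is a Lagrangian subspace $L_0=\{(Uv,v)\}$ on which $K$ is negative definite. That is, $U$ belongs to
$$
\Omega=\{U\in U(r):\ U^*D_\alpha U<D_\beta\}.
$$

The subspace $L_0'=\{(-Uv,v)\}$ is a Lagrangian complement of $L_0$. Let $J_0$ and $K_0$ be the $w$-blocks of $J$ and $K$. Vanishing of $J$ on $L$ gives the unique representation
\begin{equation}\label{param}
L=\{(\ell+Tx,\ x,\ T^*J_0\ell+Px):\ \ell\in L_0,\ x\in\C^{n-r}\},
\end{equation}
where $T:\C^{n-r}\to L_0'$ is linear and $P=P^*$. Conversely, every such triple $(U,T,P)$ defines a Lagrangian subspace.

In the variables $(\ell,x)$, the form $K|_L$ has diagonal blocks $K_0|_{L_0}$ and $T^*K_0T+P\Lambda+\Lambda^*P$. Its off-diagonal block does not depend on $P$. The Schur complement of the first block is therefore $P\Lambda+\Lambda^*P+q(U,T)$, with $q$ continuous. The Lyapunov operator of $\Lambda$ is invertible, so this Schur complement can replace $P$ as a coordinate. Hence $\hS$ is homeomorphic to the product of $\Omega$, a vector space, and the cone of negative definite matrices of order $n-r$. In particular, $\hS\simeq\Omega$.

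\subsection*{Step 3. Shrinking to the staircase}
We may suppose $r\ge1$. Adding one constant to all $\alpha_k$ and $\beta_l$ does not change $\Omega$, so in this step we take them positive. For $t\ge1$ put
$$
M=U^*D_\alpha^tU,\qquad \Phi(t,U)=D_\beta^t-M,\qquad \Omega_t=\{U\in U(r):\Phi(t,U)>0\}.
$$
Then $\Omega_1=\Omega$. The sets $\Omega_t$ decrease as $t$ grows, because the powers with exponents in $(0,1]$ are operator monotone.

We claim that each inclusion $\Omega_{t_1}\subset\Omega_1$ is a homotopy equivalence. For skew-Hermitian $\Xi$, the derivative of $\Phi$ in the direction $U\Xi$ is $\Xi M-M\Xi$. Suppose no $\Xi$ makes it positive definite on $\ker\Phi$. By separation, there is a nonzero $Z\ge0$, with range in $\ker\Phi$, such that $\tr Z(\Xi M-M\Xi)=0$ for all $\Xi$. Then $ZM=MZ$, so $\ker\Phi$ contains an eigenvector of $M$. It is an eigenvector of $D_\beta^t$ with the same eigenvalue. This contradicts $\alpha_k\ne\beta_l$.

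A partition of unity now gives a smooth $\Xi(t,U)$ with $v^*(\Xi M-M\Xi)v>0$ on the compact set
$$
\{(t,U,v):\ 1\le t\le t_1,\ \|v\|=1,\ \Phi(t,U)v=0\}.
$$
Multiply $\Xi$ by a constant so that this quantity exceeds $|v^*(\partial_t\Phi)v|$ there. The forward trajectories of $\pm\partial_t+U\Xi$ then cannot leave $\{\Phi>0\}$: at a first exit, $v^*\Phi v$ would have nonpositive derivative for a unit vector $v\in\ker\Phi$.

By Lemma \ref{slide}, the slices $t=1$ and $t=t_1$ are deformation retracts of $\{\Phi>0\}\subset[1,t_1]\times U(r)$. This set contains $[1,t_1]\times\Omega_{t_1}$, so the embeddings of $\Omega_{t_1}$ through the two slices are homotopic. The claim follows.

Next, $\cU\subset\Omega_t$ for all $t$. Choose $\eta>0$ with $\alpha_k+\eta\le\beta_l$ whenever $\alpha_k<\beta_l$. For every $c>0$, a matrix $U\in\cU$ maps the span of $\{e_l:\beta_l\le c\}$ into the span of $\{e_k:\alpha_k+\eta\le c\}$. In terms of spectral projectors,
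$$
U^*\mathbf 1_{(c,\infty)}(D_\alpha+\eta I)\,U\le\mathbf 1_{(c,\infty)}(D_\beta).
$$
Integrating against $tc^{t-1}dc$ gives $U^*(D_\alpha+\eta I)^tU\le D_\beta^t$. So $U\in\Omega_t$.

Finally, let $\cU_\delta$ be the set of unitary matrices with $\sum_{\alpha_k>\beta_l}|u_{kl}|^2\le\delta$. Fix $\delta>0$ so small that $\cU_\delta\subset\Omega_1$ and that $\cU$ is a deformation retract of $\cU_\delta$ (Lemma \ref{semi}(b)). On $\Omega_t$, positivity of the diagonal of $\Phi$ gives $|u_{kl}|^2<(\beta_l/\alpha_k)^t$. Hence, for large $t$,
$$
\cU\subset\Omega_t\subset\cU_\delta\subset\Omega_1 .
$$
Both composites of two consecutive inclusions are homotopy equivalences. So the middle inclusion has a left and a right homotopy inverse, and all three are homotopy equivalences. With Lemma \ref{cohom}, this proves the main theorem.

\begin{theorem}\label{general}
Inequality \eqref{ric} is solvable if and only if $h(\omega)\ge0$ for all real $\omega$. In that case
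$$
\hS\simeq\{U\in U(r):\ u_{kl}=0\text{ whenever }\alpha_k\ge\beta_l\}.
$$
The ring $H^*(\hS;\mathbb Z)$ is an exterior algebra with one generator of degree $2j-1$ for each band of level $j$. Its Poincar\'e polynomial is $\prod_{j\ge1}(1+t^{2j-1})^{b_j}$.
\end{theorem}

The first sentence is a form of the solvability test of \cite{Kissi}. The rest shows, for instance, that $\hS$ is contractible exactly when $h\equiv0$.

\subsection*{One positive square}
Suppose in addition that $\Gamma$ has exactly one positive eigenvalue and that $r\ge1$. Then $Q$ has at most one positive eigenvalue. This remains true after Step 1, which replaces $Q$ by $Q-\varepsilon I$. The form $K-i\omega J$ is nonnegative on an $(n-1)$-dimensional subspace of $L_\infty$, so $h\le1$. The bands are therefore disjoint, and $\cU$ is the torus $\mathbb T^r$ of diagonal unitary matrices.

For $L\in\mathcal L$ with basis $\col(X,\Psi)$ in the original coordinates, put
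$$
\Theta(L)=(\Psi+iX)(\Psi-iX)^{-1}=I+2iX(\Psi-iX)^{-1}.
$$
This is the unitary matrix of $L$ in one of the coordinate systems with $iJ=\diag(I,-I)$. For $L\in\hS$ put $\chi(L)=\det U$, with $U$ from Step 2.

The maps $\det\Theta$ and $\chi$ from $\hS$ to the circle are homotopic. Indeed, the group $U(n,n)$ is connected, so up to homotopy we may compute $\Theta$ in the coordinates
$$
\bigl(w_1,\ (y+ix)/\sqrt2\,;\ \ w_2,\ (y-ix)/\sqrt2\bigr).
$$
Contracting $T$ and $P$ to zero in \eqref{param} is a homotopy in $\mathcal L$, and it ends at the unitary matrix $\diag(U,-I)$.

The flow $e^{tR}$ preserves $J$ and $K$, and hence $\hS$. It sends $U$ to $e^{itD_\alpha}Ue^{-itD_\beta}$, so it rotates $\chi$ at the nonzero speed $\sum_k(\alpha_k-\beta_k)$. On $\cS$, the map $\det\Theta$ factors through the vector space of Hermitian matrices. So $\chi$ has a continuous argument on $\cS$. This argument is bounded, because the semialgebraic sets $\cS\cap\{\chi\ne1\}$ and $\cS\cap\{\chi\ne-1\}$ have finitely many components. Hence every trajectory meets $\mathcal Z=\hS\setminus\cS$ within a bounded time, in both directions.

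Let $L\in\mathcal Z$. The form $Q$ is positive definite on $L\cap L_\infty$. So this intersection is a line, spanned by $\col(0,\psi)=\col(X,\Psi)c$ with $\|\psi\|=1$ and $\psi^*Q\psi>0$. Then $1$ is a simple eigenvalue of $\Theta(L)$, with eigenvector $\psi$. We have $\psi^*X=c^*X^*\Psi=0$, and $\dot X=AX-Q\Psi$ along the flow. The derivative of this eigenvalue is therefore
$$
\psi^*\dot\Theta\psi=2i\psi^*\dot Xc=-2i\,\psi^*Q\psi .
$$
Thus $\mathcal Z$ is a smooth hypersurface, closed in $\hS$ and transversal to the flow. At each crossing one eigenvalue of $\Theta$ passes clockwise through $1$.

It follows that $\mathcal Z$ is a global cross-section with continuous return time, and that $\cS\cong\mathcal Z\times(0,1)$. The map $(L,t)\mapsto e^{tR}L$ makes $\mathcal Z\times\R$ the infinite cyclic covering of $\hS$ defined by the intersection number of loops with $\mathcal Z$. Up to sign, this number is the winding number of $\det\Theta$, and hence of $\chi$. Over $\mathbb T^r\simeq\hS$ the covering is
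$$
\{(U,s)\in\mathbb T^r\times\R:\ \det U=e^{is}\}\cong\mathbb T^{r-1}\times\R .
$$
This gives the homotopy type of $\cS$ itself.

\begin{theorem}\label{torus}
Let $\Gamma$ have exactly one positive eigenvalue and any number of negative ones. If \eqref{ric} is solvable and has $r\ge1$ bands, then $\cS\simeq\mathbb T^{r-1}$.
\end{theorem}

\section{Sign indefinite weights}

All the spaces found so far have torsion-free homology. We now show that for general indefinite $\Gamma$ there is no such restriction on $\cS$, even when $\hS$ is contractible.

Let $Y$ be a finite simplicial complex with vertices $1,\dots,\nu$, where $\nu\ge1$. Fix $0<\delta<1/\nu$. In this section $|v|$ is the sum of the entries of a vector $v$. For each maximal face $\sigma$ define a linear form on $\R^\nu$ by
$$
\ell_\sigma(v)=\sum_{j\notin\sigma}v_j-\delta|v| .
$$
If $v$ has nonnegative entries and $|v|=1$, its largest entry $v_j$ exceeds $\delta$. For that index $j$,
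\begin{equation}\label{vertex}
\ell_\sigma(v)\le0\quad\Longrightarrow\quad j\in\sigma .
\end{equation}
So a family of the convex sets $\{\ell_\sigma<0\}$ has a common point in the open unit simplex exactly when the corresponding faces have a common vertex. The nerve theorem \cite{Bjorner}, applied to these sets and to the cover of $Y$ by its maximal faces, gives
\begin{equation}\label{nerve}
\{v:\ v_j>0,\ |v|=1,\ \min_\sigma\ell_\sigma(v)<0\}\simeq Y .
\end{equation}

\subsection*{Step 1. The inequality}
Let $E$ be the matrix whose rows are the forms $(1+i)|v|$, $(1-i)|v|$ and the $\ell_\sigma(v)$. Let $n$ be the number of its rows plus $\nu$. Fix $c>\|E\|$, and for small $\varepsilon>0$ put
$$
M=\begin{pmatrix}cI&E\\E^*&cI\end{pmatrix}>0,\qquad
C=\begin{pmatrix}\mathbf 1&0\\0&\mathbf 1\end{pmatrix},\qquad
W=CC^*-\varepsilon M .
$$
Here $\mathbf 1$ is a column of ones, so $C$ is of size $n\times2$. Define
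$$
A=\diag\Bigl(-\frac12+\frac{ik}{\varepsilon^2}\Bigr)_{k=1}^n,\qquad G=0,\qquad Q=-(AW+WA^*),
$$
and factor $Q=B\Gamma^{-1}B^*$ with $\Gamma$ nonsingular.

The diagonal entries of $Q$ equal $1-\varepsilon c>0$, so no row of $B$ is zero. Since $A$ is diagonal with distinct eigenvalues, $(A,B)$ is controllable. The entry $Q_{12}$ has modulus greater than $1$, so $\Gamma$ is indefinite. Since $G=0$ and $A$ is Hurwitz, $R$ has no imaginary eigenvalues.

\subsection*{Step 2. Reduction to a $2\times2$ matrix}
Because $G=0$, every solution $H$ is invertible. In the variable $P=H^{-1}+W$, inequality \eqref{ric} reads $AP+PA^*<0$, which forces $P>0$. Put $\Pi=P^{-1}$ and $Z=-(\Pi A+A^*\Pi)$. Then the inequality becomes $Z>0$, and
\begin{equation}\label{thin}
\Pi_{jj}=Z_{jj},\qquad \Pi_{jk}=\frac{\varepsilon^2Z_{jk}}{\varepsilon^2+i(j-k)}\quad(j\ne k).
\end{equation}
The matrix $P-W=P+\varepsilon M-CC^*$ is invertible exactly when
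$$
\Phi(\varepsilon,Z)=I_2-C^*(P+\varepsilon M)^{-1}C=I_2-C^*\Pi(I+\varepsilon M\Pi)^{-1}C
$$
is invertible. Hence $\cS\cong\{Z>0:\det\Phi(\varepsilon,Z)\ne0\}$.

Along a ray $tZ$, $0<t<\infty$, the matrix $\Phi$ strictly decreases from $I_2$ to $I_2-\varepsilon^{-1}C^*M^{-1}C$. This limit is negative definite for small $\varepsilon$. So each of the sets $\{\Phi>0\}$ and $\{\Phi<0\}$ meets every ray in a nonempty interval, and is contractible by Lemma \ref{convex}. The remaining part $\mathcal X=\{\det\Phi<0\}$ meets a ray in an interval, which is empty exactly when $\Phi$ vanishes on that ray.

Let $\mathcal D=\{Z\ge0:\tr Z=2\}$ and $\mathcal D^\circ=\{Z>0:\tr Z=2\}$. Split the diagonal of $Z$ as $(u,v)$ according to the blocks of $M$, and write $u=(u_+,u_-,u')$ with $u'=(u_\sigma)$. By \eqref{thin}, $\Phi$ is smooth near $\varepsilon=0$ for bounded $Z$, and
$$
\Phi_{11}=1-|u|+O(\varepsilon),\quad \Phi_{22}=1-|v|+O(\varepsilon),\quad \Phi_{12}=\varepsilon\,u^TEv+O(\varepsilon^2).
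$$
The implicit function theorem gives a smooth function $t(\varepsilon,Z)$ near $\{0\}\times\mathcal D$ with $t(0,Z)=1$ and $\tr\Phi(\varepsilon,tZ)=0$. Evaluating $\Phi$ at $tZ$, put
$$
\varphi(\varepsilon,Z)=(\Phi_{11}-\Phi_{22},\ \Phi_{12}/\varepsilon)\in\R\times\C .
$$
This map is smooth up to $\varepsilon=0$, and $\varphi(0,Z)=(|v|-|u|,\ u^TEv)$. For small $\varepsilon>0$, Lemma \ref{convex} gives
$$
\mathcal X\simeq O_\varepsilon:=\{Z\in\mathcal D^\circ:\ \varphi(\varepsilon,Z)\ne0\}.
$$

\subsection*{Step 3. Passage to $\varepsilon=0$}
Let $Z\in\mathcal D$ be a zero of $\varphi(0,\cdot)$, so that $|u|=|v|=1$ and $u^TEv=0$. For $\widetilde Z=\diag(\tilde u,\tilde v)\in\mathcal D$, the derivative in the direction $\widetilde Z-Z$ is
$$
(|\tilde v|-|\tilde u|,\ \tilde u^TEv+u^TE\tilde v).
$$
The choices $(\tilde u,\tilde v)=(2u,0)$, $(0,2v)$ and $(e_\pm,v)$ give $(-2,0)$, $(2,0)$ and $(0,1\pm i)$.

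A fifth choice gives $(0,a)$ with $a<0$. If some $\ell_\sigma(v)<0$, take $(e_\sigma,v)$. Otherwise $\operatorname{Re}u^TEv=0$ forces $u_\pm=0$, and $\ell_\sigma(v)=0$ whenever $u_\sigma>0$. By \eqref{vertex}, all these faces contain a common vertex $j$, and the choice $(u,e_j)$ gives $a=-\delta$.

Call the five chosen matrices $Z_1,\dots,Z_5$. Every vector of $\R\times\C$ is a combination of the five derivatives with strictly positive coefficients. Hence, near $(0,Z)$ and for either sign, there are smooth functions $c_l>0$ such that the field
$$
\pm\partial_\varepsilon+\sum_lc_l\,(Z_l-Z)
$$
annihilates $\varphi$. Away from the zeros of $\varphi$ use the field $\pm\partial_\varepsilon$. Since $\mathcal D$ is compact, a partition of unity joins these fields on $[0,\varepsilon_0]\times\mathcal D$ for some $\varepsilon_0>0$.

Along the resulting fields, $\dot Z$ is a nonnegative matrix minus a scalar multiple of $Z$, and it has trace zero. So forward trajectories starting in $\mathcal D^\circ$ stay there. Moreover, $\varphi$ is constant along trajectories in a neighbourhood of its zero set, so a trajectory starting with $\varphi\ne0$ never reaches that set. Lemma \ref{slide} gives $O_\varepsilon\simeq O_0$ for $0<\varepsilon\le\varepsilon_0$.

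\subsection*{Step 4. The limit set}
By Lemma \ref{convex}, we may forget the off-diagonal entries of $Z\in O_0$. On the set of positive diagonals use the independent coordinates
$$
\zeta=\Bigl(|v|-|u|,\ \frac{u_+-u_-}{u_++u_-}\Bigr),\qquad
\rho=\frac{u_++u_-}{|u'|},\qquad p=\frac{u'}{|u'|},\qquad q=\frac v{|v|}.
$$
Here $\zeta$ ranges over an open rectangle centred at $0$, the number $\rho$ over $(0,\infty)$, and $p,q$ over open simplices. Put $g=\sum_\sigma p_\sigma\ell_\sigma(q)$. Then $\varphi(0,Z)=0$ exactly when $\zeta=0$ and $\rho+g=0$.

Let $Y'=\{(\rho,p,q):\rho+g\ne0\}$. Our space is the union of the open sets $\{\zeta\ne0\}\simeq S^1$ and $\{\rho+g\ne0\}\simeq Y'$. Their intersection is equivalent to $S^1\times Y'$, and it maps to them by the two projections. So $O_0$ is homotopy equivalent to the join $S^1*Y'=\Sigma^2Y'$.

Apply Lemma \ref{convex} to the two parts of $Y'$. Forgetting $\rho$ shows that $\{\rho+g>0\}$ is contractible. Forgetting $\rho$ and $p$ shows that $\{\rho+g<0\}$ is equivalent to the set in \eqref{nerve}. Therefore
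$$
\mathcal X\simeq\Sigma^2(Y\sqcup\text{point})\simeq S^2\vee\Sigma^2Y ,
$$
and we have obtained our last result.

\begin{theorem}\label{universal}
For every nonempty finite simplicial complex $Y$ there is an inequality \eqref{ric} with $G=0$, $A$ Hurwitz, $(A,B)$ controllable and $\Gamma$ indefinite, such that $\cS$ is the disjoint union of two contractible open sets and an open set homotopy equivalent to $S^2\vee\Sigma^2Y$.
\end{theorem}

In particular, every finitely generated abelian group occurs as $H_3(\cS;\mathbb Z)$. In all these examples $\pi(i\omega)\equiv\Gamma$, so the frequency function is constant.

\section{A Numerical Example}

We take the data of the example in \cite{Kissi}, with $\Gamma=\diag(-10,\,0.1)$ and
$$
A=\begin{pmatrix}1&-1&1\\0&1&1\\0&0&1\end{pmatrix},\quad
B=\begin{pmatrix}1&0\\1&0\\0&1\end{pmatrix},\quad
G=\begin{pmatrix}6&-2&-2\\-2&-3&-2\\-2&-2&-3.9\end{pmatrix}.
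$$
Put $z=(1-i\omega)^{-1}$ and $\rho=(1+\omega^2)^{-1}$. In the basis $(1,0)^T$, $(z,1)^T$ the form $\pi(i\omega)$ has the matrix
$$
\begin{pmatrix}14\rho^2-\rho-10&-10z-4\rho-2\rho\bar z\\-10\bar z-4\rho-2\rho z&0.1-13.9\rho\end{pmatrix}.
$$
The first diagonal entry is negative for $\rho\le1/2$, and the second for $\rho\ge1/2$. So $h\ge0$ by \eqref{hpi}. Further, $h=1$ exactly where the determinant
$$
-1+38.9\rho-40.7\rho^2-294.6\rho^3
$$
is positive. This happens for $\omega_1<|\omega|<\omega_2$, where $\omega_1\approx1.587$ and $\omega_2\approx6.051$.

There are two bands, both of level one. By Theorems \ref{general} and \ref{torus}, $\hS$ is homotopy equivalent to a two-dimensional torus, and $\cS$ to a circle. In particular, no homeomorphic change of variables makes the set of Hermitian solutions of this inequality convex.

\section{Conclusion}

The Krein count whose sign decides solvability of a Riccati inequality also determines the homotopy type of the extended solution set. The ordinary solution set depends on more. It is governed by the number of bands under the assumptions of Theorem \ref{torus}, and by the controllability indices under those of Theorem \ref{lq}. For indefinite weights it can carry the shifted homology of any finite complex.

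We have not determined the homotopy type of $\cS$ when $\Gamma>0$, $m\ge2$ and the inequality $\pi(i\omega)\ge0$ fails. Real symmetric solutions are also not treated.

\end{document}
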